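# THE PRICE OF DROPPING CONCENTRATION IN MODEL ROUTING WITH DISTRIBUTIONAL LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model router sends each prompt to one of $K$ generative models and is judged by a loss on the empirical distribution of its outputs. Recent regret bounds for this problem require the loss to be convex, bounded, and concentrated around its population value. We determine what remains when concentration is dropped. Regret can then be constant at any one prescribed horizon, so we ask how large it can stay over a range of horizons.

For all large $N$ and all $F\ge N$, we construct a convex loss with values in $[0,1]$ and a class of at most $F$ routing functions on which every router has expected regret $\Omega(\min\{1,\sqrt{K\log\log F/\log N}\})$ at every horizon between $\sqrt N$ and $N$. We also prove a matching upper bound, on average over horizons $T\le N$ weighted by $1/T$. It uses one query per round and holds for every convex loss with values in $[0,1]$, given i.i.d. rounds on countable spaces. Against the best single model, the optimal averaged rate is $\Theta(K\log\log N/\log N)$ for $2\le K\le\sqrt{\log N}$.

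## 1 INTRODUCTION

Scores such as the Fréchet Inception Distance (FID) evaluate a whole corpus of generated outputs. Anonymous (2027) formulate online routing under such losses and bound the regret against the best routing function in hindsight. They assume that the loss $L$ is convex and bounded. They also assume that the empirical measure $\hat\mu_n$ of $n$ samples from $\mu$ satisfies
$$|L(\hat\mu_n)-L(\mu)|\le C_{\rm total}\big(\log(1/\delta)/n\big)^{1/p}\quad\text{with probability at least }1-\delta. \tag{1}$$

The dimension enters their bounds through (1). For FID they obtain a constant $C_{\rm total}$ polynomial in the feature dimension, and their guarantees are informative only once $T$ exceeds about $C_{\rm total}^p$. They argue that some condition like (1) is necessary.

However, their regret compares two corpora of the same size, and the population loss does not appear in it. We show that this makes vanishing regret possible at most horizons without (1), and we find the optimal rate.

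**Goals and High Level Formulation.** Each round $t$ has three steps:

1. The learner receives a prompt $p_t$.
2. It selects a model $i_t\in[K]$.
3. It observes and displays the output $x_{t,i_t}$, where $x_{t,a}$ denotes the response of model $a$ in round $t$.

Let $\hat\mu_T$ be the empirical measure of the pairs $(p_t,x_{t,i_t})$, $t\le T$. For $f$ in a finite class $\mathcal F$ of maps from prompts to $[K]$, let $\hat\mu_{f,T}$ be that of the pairs $(p_t,x_{t,f(p_t)})$. Thus two functions that agree in a round receive the same output. The regret is
$$\mathrm{Reg}_T=L(\hat\mu_T)-\min_{f\in\mathcal F}L(\hat\mu_{f,T}).$$

**Remark 1** (A single horizon can be bad). Fix $T\ge2$. Let two independent models each output $1$ with probability $1/T$ and $0$ otherwise, and put $L(\mu)=\max\{0,1-T\mu(x=1)\}$. The corpus of either model, or of any learner, has loss $1$ with probability $u=(1-1/T)^T$ and loss $0$ otherwise. Hence $\mathbb E\,\mathrm{Reg}_T=u-u^2\ge3/16$. The use of identical models follows Theorem 4 of Anonymous (2027).

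This example is difficult only at horizons comparable to $T$. We therefore give each scale of horizons equal weight and study
$$\overline{\mathrm{Reg}}_N=\frac1{H_N}\sum_{T=1}^N\frac{(\mathbb E\,\mathrm{Reg}_T)_+}{T},\qquad H_N=\sum_{T=1}^N\frac1T .$$
Taking the positive part prevents good horizons from cancelling bad ones.

**Summary of Contributions.** All results concern i.i.d. rounds on countable spaces, convex losses with values in $[0,1]$, and large $N$.

1. Section 3: Against the best single model, the minimax value of $\overline{\mathrm{Reg}}_N$ is $\Theta(K\log\log N/\log N)$ for $2\le K\le\sqrt{\log N}$.
2. Section 4: Over classes of at most $F$ routing functions, for any $K\ge2$ and $F\ge N$, the minimax value is
$$\Theta\Big(\min\Big\{1,\sqrt{\frac{K\log\log F}{\log N}}\Big\}\Big).$$
This is the familiar contextual bandit rate $\sqrt{K\log F/N}$ with $F$ and $N$ replaced by their logarithms.

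Each lower bound uses one instance for all horizons in $[\sqrt N,N]$. It holds even if the learner knows the instance and sees all $K$ outputs after choosing. The upper bounds come from one algorithm, which sees only the output it displays.

**Related work:** The closest work is Anonymous (2027). Under (1), they obtain regret $\tilde O(T^{-1/p})$ against the best model and $\tilde O(T^{-1/(p+1)})$ against a routing class. A second query per round improves the latter to $\tilde O(T^{-1/p})$. These rates are much faster than ours when (1) holds with moderate constants, but they give no guarantee that is uniform over bounded convex losses.

Agrawal et al. (2016) and Do et al. (2022) study contextual bandits with Lipschitz concave objectives of a finite-dimensional average. Rezaei et al. (2025), Dibaei Nia & Farnia (2026), and Jafari & Farnia (2026) treat particular scores for generative models. Carrasco & Cholaquidis (2026) optimize concave functionals of a long-run mixture through influence functions. We know of no earlier routing guarantee that needs only convexity and boundedness of the loss.

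Averaging over scales comes from selective prediction (Drucker, 2013; Qiao & Valiant, 2019). In particular, Qiao & Valiant (2021) run exponential weights on blocks and telescope across scales. They obtain excess risk $O((\log\log F+\log\log N)/\log N)$ for additive losses, on a window that the learner selects from an arbitrary sequence. We borrow both devices. In their problem the comparator's value is itself monotone across scales. Here it is not, and the optimal rate is different.

Monotonicity of the expected plug-in value of a convex functional is known (Manole & Ramdas, 2023). Our Lemma 5 combines the coupling for smooth distributions (Haghtalab et al., 2021; Block et al., 2022) with one-at-a-time replacement in the style of McDiarmid (1981).

## 2 THE LEARNING SETTING

The prompt space $\mathcal P$ and output space $\mathcal X$ are countable. This avoids measurability questions, and no bound depends on their sizes. Throughout, $K\ge2$, $|\mathcal F|\ge2$, and $N\ge16$. Logarithms are natural, and implied constants are absolute.

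**Assumption A** (Independent rounds). The records $\xi_t=(p_t,x_{t,1},\dots,x_{t,K})$ are i.i.d.

**Assumption B** (Convexity and boundedness). The loss $L$ is known to the learner. It is convex on the finitely supported probability measures on $\mathcal P\times\mathcal X$ and takes values in $[0,1]$.

Bounded per-round costs are linear in the empirical measure, so they can be included in $L$ after rescaling.

**Example 1.** FID is convex (Anonymous, 2027, Lemma 9). It is at most $\mathbb E\|X-X'\|^2$ for independent generated and reference features $X,X'$. For features in the unit ball, $\mathrm{FID}/4$ therefore satisfies Assumption B in every dimension. So do total variation distance to a reference and optimal transport to a reference with costs in $[0,1]$.

**Remark 2** (Convexity cannot also be dropped). Let two independent models be uniform on $\{0,1\}\times[n]$, with a single prompt. Let $L(\mu)$ be the parity of the number of atoms of $\mu$ whose output begins with $1$. As $n\to\infty$, the calculation in Remark 1 gives $\mathbb E\,\mathrm{Reg}_T\to1/4$ for every $T\le N$.

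**Values and learning curves.** For a finitely supported nonnegative measure $\sigma$ of total mass $|\sigma|$, define
$$V(\sigma)=|\sigma|\big(1-L(\sigma/|\sigma|)\big),\qquad V(0)=0.$$
Assumption B gives, for $c\ge0$,
$$V(c\sigma)=cV(\sigma),\qquad V(\sigma+\sigma')\ge V(\sigma)+V(\sigma'),\qquad 0\le V(\sigma)\le|\sigma|. \tag{2}$$
Thus $V$ is concave and monotone.

We label outputs by their model, writing $z_{t,a}=(p_t,a,x_{t,a})$. The function $V$ ignores these labels. Let $\rho$ be the law of $z_{1,a}$ for uniform $a\in[K]$. All densities below are with respect to $\rho$ and are defined on its support.

Routing by $f$ has density $h_f(p,a,x)=K\mathbf 1\{f(p)=a\}$. Fix $\gamma\in(0,1/2]$. For a distribution $\pi$ on $\mathcal F$, put
$$h_\pi=\sum_f\pi_fh_f,\qquad g_\pi=(1-\gamma)h_\pi+\gamma\in[\gamma,K].$$
We write $g_f$ when $\pi$ is a point mass at $f$. For bounded $h\ge0$ and i.i.d. $Y_i\sim\rho$, define
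$$\Phi_n(h)=\frac1n\,\mathbb E\,V\Big(\sum_{i=1}^nh(Y_i)\delta_{Y_i}\Big),\qquad W(n)=\sup_\pi\Phi_n(g_\pi).$$
Set $\Phi_0=0$, and round noninteger sample sizes down.

By (2), $\Phi_n$ is homogeneous, superadditive and monotone in $h$, and $\Phi_n(h)\le\int h\,d\rho$. It is nondecreasing in $n$, because $V$ is concave and an average of $n+1$ measures is the mean of its leave-one-out averages. So the *learning curve* $W$ is nondecreasing with values in $[0,1]$.

**On the technical challenge:** A bounded monotone curve is nearly flat at most scales, and the learner can track $W$ with a short delay. The difficulty is the comparator, which chooses $f$ after seeing every output. We must show that it cannot gain much from chance where $W$ is flat, although we have no concentration inequality for $L$.

## 3 COMPETING WITH THE BEST SINGLE MODEL

In this section $\mathcal F$ consists of the $K$ constant functions.

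Our lower bounds apply to *informed learners*. An informed learner knows the instance, the horizon, all prompts in advance, and all outputs from earlier rounds. It must choose $i_t$ without using the outputs of round $t$ or later rounds. This covers the two-query algorithm of Anonymous (2027).

**Theorem 1.** *Let $N$ be sufficiently large and $2\le K\le\sqrt{\log N}$. There is an instance on finite spaces satisfying Assumptions A and B on which every informed learner has*
$$\mathbb E\,\mathrm{Reg}_T=\Omega\Big(\frac{K\log\log N}{\log N}\Big)\quad\text{for every }T\le N.$$

The proof, in Section C.1, gives each model the payoffs of a St. Petersburg lottery. At every horizon, some model has a chance of an unusually large prize.

Algorithm 1 matches this bound. It applies exponentiated gradient (Kivinen & Warmuth, 1997) to importance-weighted blocks of outputs.

**Algorithm 1** Exponential weights on blocks

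1. Given $\gamma$, set $B=\lceil K^4\gamma^{-6}\log|\mathcal F|\rceil$ and $\eta=\gamma^5/K^4$.
2. For each epoch $e=0,1,\dots$, reset $\pi$ to the uniform distribution on $\mathcal F$, set $b=2^e$, and repeat the following $B$ times.
   - Play a block of $b$ rounds. In each round, *explore* with probability $\gamma$ by choosing a uniform model. Otherwise draw a fresh $f\sim\pi$ and choose $f(p_t)$.
   - Let $Y_1,\dots,Y_n$ be the labelled outputs of the block's exploring rounds. Let $\psi$ be a supergradient of $w\mapsto V(\sum_iw_i\delta_{Y_i})$ at $w=(g_\pi(Y_i))_{i\le n}$.
   - Put $v_f=\frac1{\gamma b}\sum_i\psi_ig_f(Y_i)$ and update $\pi_f\propto\pi_f\exp(\eta v_f)$.

**Theorem 2.** *Under Assumptions A and B, Algorithm 1 with $\gamma=1/\log N$ satisfies, against the constant functions,*
$$\overline{\mathrm{Reg}}_N=O\Big(\frac{K\log\log N}{\log N}\Big).$$

The proof is in Section A. It charges each model's gain from chance to the growth of that model's learning curve near $T$. Each of the $K$ curves grows by at most $1$ in total.

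## 4 COMPETING WITH A CLASS OF ROUTING FUNCTIONS

### 4.1 A lower bound that persists across scales

**Theorem 3.** *Let $N$ be sufficiently large, $K\ge2$, and $F\ge N$. There is an instance on finite spaces satisfying Assumptions A and B, with $|\mathcal F|\le F$, on which every informed learner has*
$$\mathbb E\,\mathrm{Reg}_T=\Omega\Big(\min\Big\{1,\sqrt{\frac{K\log\log F}{\log N}}\Big\}\Big)\quad\text{for every }T\in[\sqrt N,N].$$

The proof is in Section C.2. The loss combines a price per call with $r$ coverage quotas, each worth $1/r$. Rare outputs fill the quotas, but the price makes searching for them unprofitable. The comparator pays only on the few kinds of prompt where they happened to appear, and so gains order $1/r$.

Each quota can be served by $(K-1)r$ types of rare output without making the search profitable. Each type keeps the comparator ahead for order $\log\log F$ scales. The advantage therefore lasts for order $Kr^2\log\log F$ scales, which we equate with $\log N$.

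### 4.2 A matching upper bound with one query per round

Define
$$R=\big(2K\log(N|\mathcal F|)/\gamma\big)^8.$$

**Theorem 4.** *Under Assumptions A and B, for every finite $\mathcal F$, every $\gamma\in(0,1/2]$ and every $T\le N$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le15\gamma+\frac{2K}\gamma\big(W(RT)-W(T/R)\big). \tag{3}$$
*With $\gamma=\min\{1/2,\sqrt{K\log\log(N|\mathcal F|)/\log N}\}$, it satisfies*
$$\overline{\mathrm{Reg}}_N=O\Big(\sqrt{\frac{K\log\log(N|\mathcal F|)}{\log N}}\Big).$$

The interval $[\sqrt N,N]$ carries about half the weight in $\overline{\mathrm{Reg}}_N$, and regret never exceeds $1$. So Theorems 3 and 4 match for all $K\ge2$ and $F\ge N$.

The proof is in Section B and has three steps. First, a corpus selected in hindsight is worth little more than a somewhat larger i.i.d. sample weighted to have the same mean. Second, this mean is close to that of a mixture of routing functions, except on outputs too rare to appear in $T/R$ samples. Third, exploration collects a $\gamma/K$ share of those outputs. If they were valuable, $W$ would have to grow between $T/R$ and $RT$.

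**Corollary 1** (Few scales are bad). *Under Assumptions A and B, let $\varepsilon\in(0,1)$ and run Algorithm 1 with $\gamma=\varepsilon/30$. Then*
$$\sum_{T\le N:\ \mathbb E\,\mathrm{Reg}_T>\varepsilon}\frac1T=O\Big(\frac K{\varepsilon^2}\log\frac{K\log(N|\mathcal F|)}\varepsilon\Big).$$

For fixed $K$, $\mathcal F$ and $\varepsilon$, the bad horizons thus have weight $O(\log\log N)$ out of a total of about $\log N$, uniformly over losses.

**Remark 3.** The square root is due to the hindsight comparator. For the weaker quantity $\mathbb EL(\hat\mu_T)-\min_f\mathbb EL(\hat\mu_{f,T})$, Algorithm 1 with $\gamma=1/\log N$ has averaged positive part $O(\log(K\log(N|\mathcal F|))/\log N)$. This is also proved in Section B.

## 5 CONCLUSION

With i.i.d. rounds, convexity and boundedness of the loss give small routing regret at most horizons. We found the optimal averaged rate for large routing classes, and for the best single model when $K\le\sqrt{\log N}$. The exact rate for every intermediate class size remains open. Algorithm 1 maintains a weight for each routing function, and we do not claim an oracle-efficient implementation.

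## A OMITTED PROOFS FROM SECTION 3

### A.1 Preliminaries

Fix $T\le N$. A *selection* is a random counting measure $A$ that takes at most one labelled output from each of $\xi_1,\dots,\xi_T$. The choices may be any function of all $T$ records. The mean density of $A$ is
$$h_A(z)=\frac{\mathbb E\,A(\{z\})}{T\rho(z)}.$$
A record contains $z$ with probability $K\rho(z)$, so $h_A\le K$.

Both upper bounds use the next four lemmas, which are proved in Section D.

**Lemma 1** (The learner tracks $W$). *Algorithm 1 satisfies $1-\mathbb EL(\hat\mu_T)\ge W(T/R)-10\gamma$.*

**Lemma 2** (From hindsight to independent samples). *Every selection satisfies $\mathbb EV(A)/T\le\Phi_{RT}(h_A+\gamma^2)+2\gamma$.*

**Lemma 3** (Hindsight favours only rare outputs). *Let $\hat f\in\mathcal F$ be a function of the $T$ records, with law $\pi$, and let $A=\sum_t\delta_{z_{t,\hat f(p_t)}}$. Put $\mathcal E=\{z:h_A(z)>h_\pi(z)+\gamma^2\}$. For every function $0\le g\le K$,*
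$$\Phi_{RT}(g\mathbf 1_{\mathcal E^c})\ge\Phi_{T/R}(g)-\gamma^2/K.$$

**Lemma 4** (Telescoping). *If $w:\{0,1,\dots\}\to[0,1]$ is nondecreasing, then, with arguments rounded down,*
$$\sum_{T\ge1}\frac{w(RT)-w(T/R)}T\le1+2\log R.$$

In the rest of Sections A and B, $\hat f$ minimizes $L(\hat\mu_{f,T})$ with fixed tie-breaking, and $\pi,A,\mathcal E$ are as in Lemma 3. Then
$$\mathbb E\,\mathrm{Reg}_T=\mathbb EV(A)/T-\big(1-\mathbb EL(\hat\mu_T)\big). \tag{4}$$

### A.2 Proof of Theorem 2

Identify the constant functions with $[K]$. Let $A_a=A\mathbf 1\{\hat f=a\}$. Each $A_a$ is a selection, and $V(A)=\sum_aV(A_a)$.

The density $h_{A_a}$ equals $h_A$ on outputs labelled $a$ and vanishes elsewhere. Hence $h_{A_a}\le h_a\le2g_a$ everywhere, and $h_{A_a}\le\pi_ah_a+\gamma^2$ outside $\mathcal E$. Since $g_a\ge\gamma$ and $h_a\le g_a/(1-\gamma)$, we have pointwise
$$(h_{A_a}+\gamma^2)+2g_a\mathbf 1_{\mathcal E^c}\le\Big(\frac{\pi_a}{1-\gamma}+2\gamma+2\Big)g_a.$$

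Apply $\Phi_{RT}$, using superadditivity on the left and then Lemma 3. With $\Delta_a(T)=\Phi_{RT}(g_a)-\Phi_{T/R}(g_a)$, this gives
$$\Phi_{RT}(h_{A_a}+\gamma^2)\le\Big(\frac{\pi_a}{1-\gamma}+2\gamma\Big)W(RT)+2\Delta_a(T)+\frac{2\gamma^2}K.$$
Apply Lemma 2 to each $A_a$ and sum. As $1/(1-\gamma)\le1+2\gamma$ and $W\le1$,
$$\mathbb EV(A)/T\le W(RT)+2\sum_a\Delta_a(T)+6K\gamma.$$
By (4) and Lemma 1,
$$\mathbb E\,\mathrm{Reg}_T\le W(RT)-W(T/R)+2\sum_a\Delta_a(T)+11K\gamma.$$

The right side is nonnegative and $H_N\ge\log N$, so Lemma 4 yields
$$\overline{\mathrm{Reg}}_N\le11K\gamma+\frac{(2K+1)(1+2\log R)}{\log N}.$$
We may assume $K\le\log N$, since the theorem is trivial otherwise. Then $\gamma=1/\log N$ gives $\log R=O(\log\log N)$. ∎

## B OMITTED PROOFS FROM SECTION 4

### B.1 Proof of Theorem 4

For any distribution $\pi'$ on $\mathcal F$, we claim that pointwise
$$(h_A+\gamma^2)+\frac K\gamma g_{\pi'}\mathbf 1_{\mathcal E^c}\le\frac{g_\pi}{1-\gamma}+\frac K\gamma g_{\pi'}. \tag{5}$$
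Outside $\mathcal E$, this follows from $h_A+\gamma^2\le h_\pi+2\gamma^2\le h_\pi+\gamma\le g_\pi/(1-\gamma)$. On $\mathcal E$, it follows from $h_A\le K\le(K/\gamma)g_{\pi'}$ and $\gamma^2\le g_\pi$.

The map $\pi\mapsto g_\pi$ is affine. So the right side of (5) equals $(\frac1{1-\gamma}+\frac K\gamma)g_{\pi''}$ for a mixture $\pi''$ of $\pi$ and $\pi'$. Applying $\Phi_{RT}$, superadditivity, and Lemma 3 gives
$$\Phi_{RT}(h_A+\gamma^2)+\frac K\gamma\Phi_{T/R}(g_{\pi'})-\gamma\le\Big(1+2\gamma+\frac K\gamma\Big)W(RT).$$
Take the supremum over $\pi'$ and use Lemma 2:
$$\mathbb EV(A)/T\le W(RT)+\frac K\gamma\big(W(RT)-W(T/R)\big)+5\gamma.$$
Together with (4) and Lemma 1, this proves (3). Lemma 4 then gives
$$\overline{\mathrm{Reg}}_N\le15\gamma+\frac{2K(1+2\log R)}{\gamma\log N}.$$

Let $\Lambda=\log\log(N|\mathcal F|)\ge1$. If $\sqrt{K\Lambda/\log N}>1/2$, the second claim is trivial. Otherwise $K\le\log N$ and $1/\gamma\le\sqrt{\log N}$. Then $\log R=O(\Lambda)$, and the last display is $O(\gamma)$. ∎

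### B.2 Proofs of Corollary 1 and Remark 3

For the corollary, (3) shows that $\mathbb E\,\mathrm{Reg}_T>\varepsilon$ forces $W(RT)-W(T/R)>\varepsilon^2/(120K)$. Now apply Lemma 4.

For the remark, apply Lemma 2 to the selection made by a fixed $f$. Its mean density is $h_f$, and $h_f+\gamma^2\le g_f/(1-\gamma)$. Hence $1-\mathbb EL(\hat\mu_{f,T})\le W(RT)+4\gamma$. Lemmas 1 and 4 finish the proof. ∎

## C LOWER BOUNDS

In both constructions, the outputs are independent across models and independent of the prompts. We write $\mu(\varphi)=\int\varphi\,d\mu$.

### C.1 Proof of Theorem 1

Put $J=\lceil2\log_2N\rceil$ and $\beta=1/(4J)$. There is one prompt. Each model outputs a set $x\subseteq[J]$ that contains each $j$ independently with probability $2^{-j}$. Define
$$\varphi(x)=\beta\sum_{j\in x}2^j,\qquad L(\mu)=1-\min\{1,\mu(\varphi)\}.$$
This loss satisfies Assumption B, and $\mathbb E\varphi=1/4$.

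Fix $T\le N$. Let $S$ be the average of $T$ independent copies of $\varphi(x)$, with distribution function $G$. The models are identically distributed, so every informed learner displays i.i.d. outputs with this same law. Therefore
$$\mathbb E\,\mathrm{Reg}_T=\int_0^1G(y)\big(1-G(y)^{K-1}\big)\,dy. \tag{6}$$
Let $y_0$ be a median of $S$. Markov's inequality gives $y_0\le1/2$.

For $y\in[2K\beta,1/2]$, choose an integer $j$ with $y<\beta2^j/T\le2y$. For large $N$ we have $4T<2^j\le4JN\le2^J$, so $j\in[J]$. Put $\lambda=T2^{-j}$, which lies in $[\beta/(2y),1/4]$.

The event that some output contains $j$ has probability between $\lambda/2$ and $\lambda$. Let $S'$ be $S$ with the contribution of $j$ removed. It is independent of that event, and $\Pr(S'\ge y_0)\ge1/2-\lambda\ge1/4$. Consequently
$$1-G(y_0+y)\ge\frac\lambda8\ge\frac\beta{16y}.$$
Using $1-e^{-u}\ge u/2$ for $u\in[0,1]$ and $K-1\ge K/2$, we get $1-G(y_0+y)^{K-1}\ge K\beta/(64y)$. Also $G(y_0+y)\ge1/2$. By (6),
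$$\mathbb E\,\mathrm{Reg}_T\ge\int_{2K\beta}^{1/2}\frac{K\beta}{128y}\,dy=\frac K{512J}\log\frac JK.$$
For $K\le\sqrt{\log N}$, we have $\log(J/K)\ge\frac12\log\log N$. ∎

### C.2 Proof of Theorem 3

**Proposition 1.** *Let $K\ge2$, $s\ge2$ and $r\ge5$ be integers, and let $D=100sr$. There is an instance on finite spaces satisfying Assumptions A and B, with $|\mathcal F|\le K(D+1)^s$, on which every informed learner has*
$$\mathbb E\,\mathrm{Reg}_T\ge\frac1{32r}\quad\text{whenever }D\le T\le s^{(K-1)r^2}.$$

*Proof.* Put $k=(K-1)r$.

**Models.** Divide the *types* $1,\dots,rk$ into $r$ consecutive groups $\mathcal G_q=\{(q-1)k+1,\dots,qk\}$. Each of the *paid* models $2,\dots,K$ owns $r$ types in every group, and each type has one owner. Model $1$ owns none.

Model $a$ outputs $(a,j)$ with probability $s^{-j}$ for each type $j$ it owns. It outputs $(a,0)$ otherwise. This is possible because $\sum_{j\ge1}s^{-j}\le1$.

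**Prompts.** A prompt consists of a uniform *bucket* in $[D]$ and an independent *level* $\ell\in\{0,\dots,r\}$. The level satisfies $\Pr(\ell\ge q)=\frac12s^{-qk-1}$ for $q\in[r]$.

**Routing functions.** A function in $\mathcal F$ sends at most $s$ buckets to one paid model and all other buckets to model $1$. There are at most $K(D+1)^s$ such functions.

**Loss.** For an output $(a,j)$, let $\varphi_q(a,j)=s^j\mathbf 1\{j\in\mathcal G_q\}$. Define
$$U(\mu)=\frac1r\sum_{q=1}^r\min\big\{1,\ \mu(\varphi_q)+s^{rk}\mu(\ell\ge q)\big\}-3\mu(a\ne1),\qquad L=\frac{1-U}4.$$
The function $U$ is concave with values in $[-3,1]$, so Assumption B holds.

Fix $T$ in the stated range. Choose $j$ with $s^j\le T<s^{j+1}$, and let $\mathcal G_q$ be its group. Thus
$$s^{(q-1)k+1}\le T<s^{qk+1}. \tag{7}$$
Let $C$ be the largest level among the $T$ prompts. Since $T\le s^{rk}$, each group with index at most $C$ contributes exactly $1/r$ to $U$, however the prompts are routed. For the other groups the level term is zero.

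**The learner's value.** We split the groups with index above $C$ into three ranges.

1. *Indices at most $q-2$.* These contribute at most $\mathbf 1\{C<q-2\}$ in total. That event is empty for $q\le2$. Otherwise, (7) bounds its probability by $\exp(-s^k/2)\le\exp(-2^{r-1})\le0.001/r$.

2. *Indices $q-1$, $q$ and $q+1$, where they exist.* Group $q'$ contributes at most $\hat\mu_T(\varphi_{q'})/r$. Given the learner's information, $\varphi_{q'}/r$ has mean $1$ on a paid call and is $0$ on any other call. So the expected total from these groups is at most the expected price $3\,\mathbb E\hat\mu_T(a\ne1)$.

3. *Indices at least $q+2$.* These contribute at most $1/r$ times the number of displayed outputs of type above $(q+1)k$. By (7), that number has mean at most $2Ts^{-(q+1)k-1}\le2s^{-k}\le1/16$.

It follows that
$$\mathbb EU(\hat\mu_T)\le(\mathbb EC+0.0635)/r. \tag{8}$$

**The comparator's value.** Let $n$ be the number of rounds in which the owner of type $j$ produces that type. It is binomial with mean $\lambda=Ts^{-j}\in[1,s)$. Mark the first $\min\{n,s\}$ such rounds, and let $f\in\mathcal F$ send their buckets to the owner.

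Group $q$ then contributes at least $\min\{1,n/\lambda\}/r$, because $s>\lambda$. Since $\min\{1,y\}\ge y-y^2/4$,
$$\mathbb E\min\{1,n/\lambda\}\ge1-\tfrac14(1+1/\lambda)\ge\tfrac12.$$
The event $C<q$ is independent of $n$, and by (7) it has probability at least $1/2$. So the expected gain beyond $C/r$ is at least $0.25/r$.

Buckets are independent of outputs, so the expected number of paid calls is at most $s(1+T/D)$. Since $T\ge D$, the expected price is at most $6s/D=0.06/r$. Hence
$$\mathbb E\max_fU(\hat\mu_{f,T})\ge(\mathbb EC+0.19)/r.$$
Subtracting (8) leaves at least $1/(8r)$. Dividing by $4$ proves the proposition. ∎

To deduce Theorem 3, apply Proposition 1 with $K'=\min\{K,\lfloor\log N\rfloor\}$ models. Make any remaining models copies of model $1$. Choose
$$s=\big\lfloor\min\{\sqrt{\log F},N^{1/4}\}\big\rfloor,\qquad r=\max\Big\{5,\Big\lceil\sqrt{\frac{\log N}{(K'-1)\log s}}\Big\rceil\Big\}.$$
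For large $N$, we have $s\ge2$, $r\le\log N$, $D\le\sqrt N$, and $s^{(K'-1)r^2}\ge N$. Since $F\ge N$,
$$\log|\mathcal F|\le\log\log F+\sqrt{\log F}\,\log\big(101(\log F)^{3/2}\big)\le\log F.$$

Finally, $1/r=\Omega(\min\{1,\sqrt{K'\log s/\log N}\})$. This is $\Omega(1)$ if $K'<K$ or $N^{1/4}<\sqrt{\log F}$. Otherwise $K'\log s=\Omega(K\log\log F)$, which gives the stated bound. ∎

## D SUPPORTING LEMMAS

We apply Jensen's inequality to $V$ only for finite averages, so no continuity of $L$ is needed.

### D.1 Proof of Lemma 1

Assume $T\ge R$, since otherwise $W(T/R)=0$. For a block of length $b$, define
$$H(\pi')=\frac1{\gamma b}V\Big(\sum_{i=1}^ng_{\pi'}(Y_i)\delta_{Y_i}\Big).$$
In this proof, $\pi$ denotes the distribution played in the block.

**Displayed value.** Given the past, the displayed labelled outputs are i.i.d. with density $g_\pi$. Let $\sigma$ be their counting measure. Given these outputs, a round that displays $z$ was an exploring round with probability $\gamma/g_\pi(z)$. So $\gamma^{-1}\sum_ig_\pi(Y_i)\delta_{Y_i}$ has conditional mean $\sigma$, and Jensen's inequality gives
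$$\mathbb EV(\sigma)\ge b\,\mathbb EH(\pi). \tag{9}$$

**A fixed competitor.** We have $n\sim\mathrm{Bin}(b,\gamma)$, and given $n$ the $Y_i$ are i.i.d. from $\rho$. For every $n$,
$$n\Phi_n(g_{\pi'})\ge n\Phi_{T/R}(g_{\pi'})-T/R.$$
This holds by monotonicity if $n\ge T/R$, and the right side is negative otherwise. Thus, for fixed $\pi'$,
$$b\,\mathbb EH(\pi')\ge b\,\Phi_{T/R}(g_{\pi'})-\frac T{\gamma R}. \tag{10}$$

**The update.** The point $w=(g_\pi(Y_i))_i$ has positive coordinates, so a supergradient $\psi$ exists. Monotonicity gives $\psi\ge0$, and homogeneity gives $\langle\psi,w\rangle=V(\sum_iw_i\delta_{Y_i})$. Therefore
$$H(\pi)=\langle\pi,v\rangle,\qquad H(\pi')\le\langle\pi',v\rangle,\qquad0\le v_f\le\frac K\gamma H(\pi)\le\frac{K^2}{\gamma^2}.$$
For gains in $[0,G]$, exponential weights has regret at most $\log|\mathcal F|/\eta+j\eta G^2/8$ after $j$ steps (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). With our parameters, any initial sequence of blocks in one epoch satisfies
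$$\sum_{\rm blocks}\big(H(\pi')-H(\pi)\big)\le2\gamma B. \tag{11}$$

**Summing over blocks.** Let round $T$ lie in epoch $e$. Since $T>B(2^e-1)$ and $T\ge R\ge B$, we have $B2^e\le2T$. As $B\ge2/\gamma$, the completed blocks cover at least $T-2^e\ge(1-\gamma)T$ rounds. There are at most $B(e+1)\le3B\log N$ of them.

Weighted by block length, the errors in (11) total at most $4\gamma B2^e\le8\gamma T$. By superadditivity and (9)–(11),
$$1-\mathbb EL(\hat\mu_T)\ge(1-\gamma)\Phi_{T/R}(g_{\pi'})-\frac{3B\log N}{\gamma R}-8\gamma.$$
The fraction is at most $\gamma$, because $B\le2K^4\gamma^{-6}\log|\mathcal F|$. Take the supremum over $\pi'$. ∎

### D.2 Proof of Lemma 2

We first embed the selection in an i.i.d. sample from $\rho$.

**Lemma 5.** *Let $A$ be a selection and $k\ge1$ an integer. On an extended probability space, there are i.i.d. $Y_1,\dots,Y_{kT}\sim\rho$ and a random set $I\subseteq[kT]$ such that $A'=\sum_{i\in I}\delta_{Y_i}$ satisfies $A'\le A$ and $\Pr(A'\ne A)\le Te^{-k/K}$.*

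*Proof.* Let $Z_t$ be the output selected from record $t$, or $z_{t,1}$ if none is selected. We build pools $P_t\sim\rho^{\otimes k}$ in order. After step $t$, the variables $P_1,\dots,P_t,\xi_{t+1},\dots,\xi_T$ will be independent.

At step $t$, put $\Gamma=(P_1,\dots,P_{t-1},\xi_{t+1},\dots,\xi_T)$. By induction $\xi_t$ is independent of $\Gamma$. Since $Z_t$ belongs to that record,
$$\nu_\Gamma(z):=\Pr(Z_t=z\mid\Gamma)\le K\rho(z).$$

Define a joint law $Q_\Gamma$ of a pair $(Z,P)$ by rejection sampling. Draw $P\sim\rho^{\otimes k}$, and accept each entry $y$ independently with probability $\nu_\Gamma(y)/(K\rho(y))$. Let $Z$ be the first accepted entry, or a fresh draw from $\nu_\Gamma$ if none is accepted. Then $Z\sim\nu_\Gamma$, and $Z$ appears in $P$ except with probability at most $(1-1/K)^k$.

Using fresh randomness, draw $P_t$ from $Q_\Gamma(\,\cdot\mid Z=Z_t)$. Given $\Gamma$, the pair $(Z_t,P_t)$ has law $Q_\Gamma$. So $P_t\sim\rho^{\otimes k}$ is independent of $\Gamma$, which completes the induction.

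Concatenate the pools. For each selected $Z_t$ that appears in $P_t$, put one of its positions in that pool into $I$. A union bound finishes the proof. ∎

Apply Lemma 5 with $k=\lceil K\log(N/\gamma)\rceil$, and write $n=kT$. Since $V(A)\le T$,
$$\mathbb EV(A)\le\mathbb EV(A')+\gamma T. \tag{12}$$

After a uniformly random relabelling of the indices, the law of $(Y,I)$ is invariant under permutations. Hence
$$\Pr(i\in I\mid Y=y)=u(y_i;y_{-i})$$
for a function $u$ with values in $[0,1]$ that is symmetric in its last $n-1$ arguments. Put $\theta(z)=\mathbb E\,u(z;Y_2,\dots,Y_n)$. Then $n\rho(z)\theta(z)=\mathbb EA'(\{z\})\le\mathbb EA(\{z\})$, so
$$k\theta\le h_A. \tag{13}$$

Let $\ell=\lceil4k^3/\gamma^4\rceil$ and $M=\ell n$, and draw i.i.d. $X_1,\dots,X_M\sim\rho$. Choose a uniform ordered $n$-tuple of distinct indices. Select a subset of this subsample using the conditional law of $I$ given $Y$. The resulting counting measure $A''$ has the same law as $A'$. Given $X$, it takes finitely many values, and
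$$\mathbb E[A''\mid X]=\frac nM\sum_{i=1}^MU_i\delta_{X_i},$$
where $U_i$ is the average of $u(X_i;X_S)$ over all $(n-1)$-subsets $S$ of $[M]\setminus\{i\}$.

We use Hoeffding's inequality for U-statistics (Hoeffding, 1963, Section 5). It states that a U-statistic of order $d$ in $m$ i.i.d. variables, with kernel in $[0,1]$, exceeds its mean by $\tau$ with probability at most $\exp(-2\lfloor m/d\rfloor\tau^2)$.

Given $X_i$, the variable $U_i$ is such a statistic with mean $\theta(X_i)$, and $\lfloor(M-1)/(n-1)\rfloor\ge\ell$. Hence $U_i\le\theta(X_i)+\gamma^2/k$ for all $i$, except with probability at most
$$Me^{-8k}\le\frac{5k^4N}{\gamma^4}\,e^{-5k}\Big(\frac\gamma N\Big)^6\le\gamma.$$
Here we used $k\ge2\log(N/\gamma)$ and $5k^4e^{-5k}\le1$.

When all these inequalities hold, Jensen's inequality, monotonicity and (13) give
$$\mathbb E[V(A'')\mid X]\le V\big(\mathbb E[A''\mid X]\big)\le\frac TM\,V\Big(\sum_{i=1}^M\big(h_A(X_i)+\gamma^2\big)\delta_{X_i}\Big).$$
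Otherwise we use $V(A'')\le T$. Taking expectations and using (12),
$$\mathbb EV(A)/T\le\Phi_M(h_A+\gamma^2)+2\gamma.$$
Finally, $k\le2K\log(N)/\gamma$, so $M\le5k^4T/\gamma^4\le RT$. Monotonicity in the sample size completes the proof. ∎

### D.3 Proof of Lemma 3

The set $\mathcal E$ is deterministic. Put $\alpha=\rho(\mathcal E)$. Let $n_f$ count the rounds $t\le T$ with $z_{t,f(p_t)}\in\mathcal E$. It is binomial with mean $\bar n_f=T\int_{\mathcal E}h_f\,d\rho\le TK\alpha$. By the definition of $\mathcal E$,
$$T\gamma^2\alpha\le T\int_{\mathcal E}(h_A-h_\pi)\,d\rho=\mathbb E[n_{\hat f}-\bar n_{\hat f}]\le\mathbb E\max_f(n_f-\bar n_f).$$

For $\lambda\in(0,1]$, we have $\log\mathbb Ee^{\lambda(n_f-\bar n_f)}\le\bar n_f(e^\lambda-1-\lambda)\le\lambda^2TK\alpha$. The expected maximum is therefore at most $\log|\mathcal F|/\lambda+\lambda TK\alpha$. Taking $\lambda=\gamma^2/(2K)$ gives
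$$\alpha\le\frac{4K\log|\mathcal F|}{\gamma^4T}.$$

The normalized values inside the expectations defining $\Phi_{T/R}(g)$ and $\Phi_{T/R}(g\mathbf 1_{\mathcal E^c})$ lie in $[0,K]$. They coincide unless the sample meets $\mathcal E$, which has probability at most $\alpha T/R$. Thus
$$\Phi_{RT}(g\mathbf 1_{\mathcal E^c})\ge\Phi_{T/R}(g\mathbf 1_{\mathcal E^c})\ge\Phi_{T/R}(g)-\frac{4K^2\log|\mathcal F|}{\gamma^4R}\ge\Phi_{T/R}(g)-\frac{\gamma^2}K.\qquad∎$$

### D.4 Proof of Lemma 4

The increment $w(j)-w(j-1)$ appears in $w(RT)-w(T/R)$ exactly when $j/R\le T<jR$. The sum of $1/T$ over these integers is at most $1+2\log R$. The increments are nonnegative and sum to at most $1$. ∎
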